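\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\inv}{inv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The $\nu$-metric for $H^\infty$: a short proof]{A short proof of the Frentz--Sasane reformulation of the $\nu$-metric for $H^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frentz and Sasane showed that the Hardy algebra $H^\infty$, embedded in an inductive limit $S$ of algebras of functions on annuli, satisfies the axioms of Ball and Sasane for the abstract $\nu$-metric. They also showed that, for plants with normalized coprime factorizations, the resulting distance equals one defined earlier by Sasane. We give a short proof of both results, with the same algebra and index and for plants of any size. It rests on the fact that the spectrum of an element of $S$ is its set of cluster values at the unit circle. The two distances agree whether the factorizations are normalized in $S$ or only almost everywhere on the circle. An example shows that in the latter case the triangle inequality can fail.
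\end{abstract}

\maketitle

\section{Introduction}

This note concerns the measurement of distance between infinite-dimensional linear systems in robust control. Stable transfer functions are taken to form a ring $R$, and a plant is a $p\times m$ matrix $P$ over the field of fractions $\mF(R)$. A controller $C\in\mF(R)^{m\times p}$ stabilizes $P$ if the matrix
\[
\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
\]
exists and has its entries in $R$. Since a model is never exact, one wants a distance in which $C$ also stabilizes the plants near $P$. For rational plants, Vinnicombe's $\nu$-metric \cite{Vin93} is such a distance.

Ball and Sasane \cite{BS12} carried Vinnicombe's construction over to triples $(R,S,\iota)$ with the following properties.
\begin{itemize}
\item[(A1)] The ring $R$ is a unital commutative integral domain.
\item[(A2)] It is a subring of a complex Banach algebra $S$ which is unital, commutative and semisimple, and which has an involution $a\mapsto a^*$.
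\item[(A3)] The index $\iota$ maps the group $\inv S$ of units of $S$ to an Abelian group, and
\begin{itemize}
\item[(I1)] $\iota(ab)=\iota(a)+\iota(b)$,
\item[(I2)] $\iota(a^*)=-\iota(a)$,
\item[(I3)] $\iota$ is constant near each point of $\inv S$.
\end{itemize}
\item[(A4)] An element of $R\cap\inv S$ is a unit of $R$ exactly when its index is $0$.
\end{itemize}

For $R=H^\infty$, Sasane \cite{Sas12} used this scheme on each annulus $\rho<|z|<1$, and obtained a distance $\widetilde d_\nu$ by letting $\rho\to1$. Frentz and Sasane \cite{FS13} then moved the limit into the algebra. For $S=\varinjlim C_b(\mA_r)$ and an index $W$ given by winding numbers, their main result is that
\begin{quote}
$(H^\infty,S,W)$ satisfies (A1)--(A4), and the associated distance $d_\nu$ equals $\widetilde d_\nu$ on plants having normalized left and right coprime factorizations.
\end{quote}
See Section~3 and Theorems~4.2 and~5.2 of the arXiv version of \cite{FS13}.

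Our aim is to simplify the proof. The most technical step in \cite{FS13}, modelled on \cite[Lemma~3.12]{Sas12}, identifies the Gelfand norm of a matrix over $H^\infty$ with its supremum norm. It builds two elements of $S$ out of largest singular values, one of them through the Gelfand--Naimark theorem, and compares them by determinant identities and an approximation argument. We instead read off the spectrum of a scalar element of $S$ from the criterion for its invertibility (Lemma~\ref{lem}). The matrix identity then follows by exchanging two suprema. The same lemma gives semisimplicity and the agreement of the two invertibility conditions. No theory of $C^*$-algebras or of boundary values enters the proof, and no result of \cite{BS12,FS13,Sas12} is assumed in it.

The ingredients are classical. We realize $S$ as the familiar corona algebra $C_b(\mD)/C_0(\mD)$; a related description by a Stone--\v Cech remainder appears in \cite[Section~7]{FS13}, but is not used for the main result there. The index is that of \cite{Sas12,FS13}, and it is handled by the usual homotopy argument. Our use of the argument principle for (A4) is the one made by Ball and Sasane for the smaller ring $QA$ in \cite[Theorem~3.2]{BSQA}. That the limit defining $\widetilde d_\nu$ is eventually constant was observed in \cite[Section~3.1]{Sas12}.

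The note is arranged as follows.
\begin{enumerate}
\item Section~2 contains the notation and the standard facts that we use.
\item Section~3 establishes (A1)--(A4).
\item Section~4 defines $d_\nu$ and computes the norm occurring in it.
\item Section~5 proves that $d_\nu=\widetilde d_\nu$.
\item Section~6, which is not part of the proof, shows by an example that the triangle inequality depends on the meaning given to the word ``normalized''.
\end{enumerate}

\section{Notation}

We write $\mD$ for the open unit disk, $\mT$ for its boundary, and $\mA_r=\{z:r<|z|<1\}$. ``Near $\mT$'' means on some $\mA_r$ with $0<r<1$. The bounded continuous functions on a space $X$ form the Banach algebra $C_b(X)$, with the supremum norm $\|\cdot\|_\infty$ and complex conjugation as involution. Inside $C_b(\mD)$ lie the algebra $H^\infty$ of its holomorphic elements and the closed ideal $C_0(\mD)$ of functions tending to $0$ as $|z|\to1$.

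If $f$ is continuous and zero-free on the circle $|z|=r$, then $w(f,r)$ is the winding number about $0$ of the loop $t\mapsto f(re^{it})$, $0\le t\le2\pi$. Winding numbers add under multiplication, change sign under conjugation, and are invariant under homotopy in $\mC\setminus\{0\}$.

For a unital commutative complex Banach algebra $S$, let $\fM(S)$ be the set of nonzero homomorphisms $\varphi:S\to\mC$. Their kernels are the maximal ideals, and the spectrum of $f\in S$ is $\{\varphi(f):\varphi\in\fM(S)\}$ \cite[Theorem~11.5]{Rud91}. The \emph{Gelfand norm} of $F\in S^{p\times m}$ is
\[
\|F\|_{S,\infty}=\max_{\varphi\in\fM(S)}|\varphi(F)|,
\]
where $\varphi$ acts on each entry and $|\cdot|$ is the Euclidean operator norm. For a matrix $F$ over $H^\infty$ we put $\|F\|_\infty=\sup_{z\in\mD}|F(z)|$.

To factorizations $P=ND^{-1}=\widetilde D^{-1}\widetilde N$ over $H^\infty$ we attach the matrices
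\[
G=\begin{bmatrix}N\\ D\end{bmatrix},\qquad
\widetilde G=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix};
\]
those of a plant $P_i$ are written $G_i,\widetilde G_i$. The factorizations are \emph{coprime} if $G$ has a left inverse and $\widetilde G$ a right inverse over $H^\infty$. They are \emph{normalized} if
\begin{equation}\label{normalized}
G^*G=I_m,\qquad \widetilde G\widetilde G^*=I_p,
\end{equation}
where $^*$ is the conjugate transpose.

There are two ways to read \eqref{normalized}. In the abstract theory it is an identity over the algebra $S$, which is recalled in Section~3. We denote the set of $p\times m$ plants with such coprime factorizations by $\mS(H^\infty,p,m)$. In the example of \cite[Section~6]{FS13} it is an identity almost everywhere on $\mT$. We denote the corresponding set by $\mS_\mT(H^\infty,p,m)$. Our proof covers both readings, because it never uses \eqref{normalized}.

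\section{The axioms (A1)--(A4) for $H^\infty$, $\varinjlim C_b(\mA_r)$ and $W$}

In \cite{FS13}, the algebra $S=\varinjlim C_b(\mA_r)$ is formed from the families $(f_r)_{0<r<1}$, $f_r\in C_b(\mA_r)$, which for $r$ close to $1$ are restrictions of a single function $f$. One divides out the null space of the seminorm
\[
\|f\|_S:=\lim_{r\to1}\,\sup_{\mA_r}|f|=\limsup_{|z|\to1}|f(z)|.
\]
In other words, an element of $S$ is a bounded continuous function defined near $\mT$, taken modulo functions that tend to $0$ as $|z|\to1$.

Let $\chi:\mD\to[0,1]$ be continuous, equal to $0$ on a neighbourhood of $\{|z|\le r\}$, and equal to $1$ near $\mT$. For $f\in C_b(\mA_r)$, the function $\chi f$, extended by zero, lies in $C_b(\mD)$, represents the same element of $S$, and satisfies $\|\chi f\|_\infty\le\sup_{\mA_r}|f|$. Hence every element of $S$ has representatives in $C_b(\mD)$, and, letting $r\to1$, its norm is the infimum of their supremum norms. That is,
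\begin{equation}\label{quotient}
S=C_b(\mD)/C_0(\mD)\quad\text{isometrically.}
\end{equation}
We use the same letter for $f\in C_b(\mD)$ and for its class, and we set
\[
\delta(f)=\liminf_{|z|\to1}|f(z)|.
\]

\begin{lemma}\label{lem}
An element $f\in S$ is invertible if and only if $\delta(f)>0$. Moreover, every $f\in S$ satisfies
\begin{equation}\label{radius}
\max_{\varphi\in\fM(S)}|\varphi(f)|=\|f\|_S.
\end{equation}
\end{lemma}

\begin{proof}
If $g$ is bounded and $fg\to1$ as $|z|\to1$, then $\delta(f)>0$. If $\delta(f)>0$, then $1/f$ is bounded and continuous near $\mT$, and so defines an inverse in $S$.

Apply this to $f-\lambda$. The spectrum of $f$ thus consists of those $\lambda\in\mC$ such that $f(z_n)\to\lambda$ along some sequence with $|z_n|\to1$. Since $f$ is bounded, the largest modulus of such a $\lambda$ is $\limsup_{|z|\to1}|f(z)|$.
\end{proof}

Axiom (A1) follows from the identity theorem. We check the other three in turn.

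\subsection{The axiom (A2)}
By \eqref{quotient}, $S$ is a unital commutative Banach algebra, with involution induced by conjugation. By \eqref{radius}, only $0$ belongs to all maximal ideals, so $S$ is semisimple. The maximum principle gives
\begin{equation}\label{maximum}
\|f\|_S=\|f\|_\infty\qquad(f\in H^\infty),
\end{equation}
so the quotient map embeds $H^\infty$ in $S$.

\subsection{The axiom (A3)}
Let $f\in C_b(\mD)$ with $\delta(f)>0$, and choose $\rho$ such that $f$ has no zeros in $\mA_\rho$. Varying the radius is a homotopy, so the integer
\begin{equation}\label{index}
W(f):=w(f,r),\qquad \rho<r<1,
\end{equation}
does not depend on $r$. This is the index of \cite{FS13}.

Suppose that $g\in C_b(\mD)$ and $\|g-f\|_S<\delta(f)$. Then $\delta(g)>0$, and $|g-f|<|f|$ near $\mT$. The homotopy $f+t(g-f)$, $0\le t\le1$, has no zeros there, and so $W(g)=W(f)$. This shows both that $W:\inv S\to\mZ$ is well defined on classes and that (I3) holds. Properties (I1) and (I2) are inherited from $w$.

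\subsection{The axiom (A4)}
Let $f\in H^\infty\cap\inv S$. By the argument principle, $W(f)$ is the number of zeros of $f$ in $\mD$, counted with multiplicity. Hence $W(f)=0$ if and only if $1/f$ is holomorphic in $\mD$. In that case $1/f$ is also bounded, since it is bounded near $\mT$ by Lemma~\ref{lem} and continuous on the remaining compact disk.

\medskip
Thus $(H^\infty,S,W)$ satisfies (A1)--(A4).

\section{The abstract $\nu$-metric of the triple $(H^\infty,S,W)$}

For this triple the definition in \cite{BS12} reads as follows.

\begin{definition}\label{def1}
For $p\times m$ plants $P_1,P_2$ with normalized coprime factorizations, put $h=\det(G_1^*G_2)$ and
\[
d_\nu(P_1,P_2)=
\begin{cases}
\|\widetilde G_2G_1\|_{S,\infty}&\text{if $h\in\inv S$ and $W(h)=0$},\\
1&\text{otherwise}.
\end{cases}
\]
\end{definition}

The quotient map preserves sums, products and conjugation, so $h$ is the class of the function $z\mapsto\det(G_1(z)^*G_2(z))$ in $C_b(\mD)$. Since (A1)--(A4) hold, \cite[Theorem~3.1]{BS12} says that $d_\nu$ is a metric on $\mS(H^\infty,p,m)$. We shall not need this fact.

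\begin{theorem}\label{norm}
Every $F\in(H^\infty)^{p\times m}$ satisfies $\|F\|_{S,\infty}=\|F\|_\infty$.
\end{theorem}

\begin{proof}
Let $x\in\mC^p$ and $y\in\mC^m$ range over unit vectors, so that $|A|=\sup_{x,y}|x^*Ay|$ for $A\in\mC^{p\times m}$. By linearity, $x^*\varphi(F)y=\varphi(x^*Fy)$. Applying \eqref{radius} and \eqref{maximum} to the scalar functions $x^*Fy\in H^\infty$, we get
\[
\|F\|_{S,\infty}
=\sup_{x,y}\,\sup_{\varphi\in\fM(S)}|\varphi(x^*Fy)|
=\sup_{x,y}\,\sup_{z\in\mD}|x^*F(z)y|
=\|F\|_\infty.\qedhere
\]
\end{proof}

\section{The distance $d_\nu$ equals the one defined in \cite{Sas12}}

We state Sasane's definition in the form used in \cite{FS13}.

\begin{definition}\label{def2}
With $P_1,P_2,h$ as in Definition~\ref{def1} and $0<\rho<1$, put
\[
\widetilde d_\nu^{\,\rho}(P_1,P_2)=
\begin{cases}
\|\widetilde G_2G_1\|_\infty&\text{if $h\in\inv C_b(\mA_\rho)$ and $w(h,r)=0$ for $\rho<r<1$},\\
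1&\text{otherwise},
\end{cases}
\]
and let $\widetilde d_\nu(P_1,P_2)=\lim_{\rho\to1}\widetilde d_\nu^{\,\rho}(P_1,P_2)$.
\end{definition}

\begin{theorem}\label{main}
Let $P_1,P_2$ belong to $\mS(H^\infty,p,m)$ or to $\mS_\mT(H^\infty,p,m)$, and fix any normalized coprime factorizations of them. Then $\widetilde d_\nu^{\,\rho}(P_1,P_2)=d_\nu(P_1,P_2)$ for all $\rho$ sufficiently close to $1$. In particular,
\[
\widetilde d_\nu(P_1,P_2)=d_\nu(P_1,P_2).
\]
\end{theorem}

\begin{proof}
The norms in the two definitions agree by Theorem~\ref{norm}, so we need only compare the conditions on $h$. If $\delta(h)=0$, then $h$ is invertible neither in $S$ nor in any $C_b(\mA_\rho)$, and both conditions fail. If $\delta(h)>0$, then $h$ is invertible in $S$, and also in $C_b(\mA_\rho)$ for all $\rho$ close to $1$. For these $\rho$, both conditions say that $W(h)=0$, by \eqref{index}.
\end{proof}

This completes the proof of the theorem of Frentz and Sasane.

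\section{An example concerning normalization}

Theorem~\ref{main} holds for both readings of \eqref{normalized}, but the metric property supplied by \cite{BS12} concerns only $\mS(H^\infty,p,m)$. We show that it does not extend to $\mS_\mT(H^\infty,1,1)$.

The distance is well defined on this set. Indeed, two coprime factorizations of a scalar plant differ by a unit of $H^\infty$. If both are normalized on $\mT$, this unit and its inverse have norm $1$. It is then a unimodular constant, which affects neither definition.

Let $u(z)=\exp\frac{z+1}{z-1}$, the unit delay transferred to the disk. Then $|u|=1$ almost everywhere on $\mT$, and $u(r)\to0$ as $r\nearrow1$. Consider the plants
\[
P_k=\frac1{2u-k},\qquad k=-1,0,1.
\]
The plant $P_k$ is stabilized by $C_k=2u-k-1$, since $1-C_kP_k=P_k$. Let $q_k$ be an outer function with $|q_k|^2=1+|2u-k|^2$ almost everywhere on $\mT$. There $|q_0|^2=5$ and $2\le|q_{\pm1}|^2\le10$, so each $q_k$ is a unit of $H^\infty$. Hence
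\[
N_k=\widetilde N_k=\frac1{q_k},\qquad D_k=\widetilde D_k=\frac{2u-k}{q_k}
\]
are coprime factors of $P_k$, normalized on $\mT$. Direct calculation gives
\[
\widetilde G_kG_j=\frac{k-j}{q_jq_k},\qquad
G_j^*G_k=\frac{b_{j,k}}{\overline{q_j}\,q_k},\qquad
\text{where } b_{j,k}=1+(2\overline u-j)(2u-k).
\]
By (A3) and (A4), $\overline{q_j}\,q_k$ is a unit of $S$ of index $0$. So the condition in Definition~\ref{def1} can be tested on $b_{j,k}$.

For $(j,k)=(-1,0)$ and $(j,k)=(0,1)$ we have
\[
\operatorname{Re}b_{j,k}\ge1+4|u|^2-2|u|\ge\tfrac34\quad\text{on }\mD.
\]
Thus $b_{j,k}$ is a unit of index $0$, and $d_\nu(P_j,P_k)=\|1/(q_jq_k)\|_\infty\le1/\sqrt{10}$. On the other hand, $b_{-1,1}(r)=4u(r)^2\to0$ as $r\nearrow1$, so $b_{-1,1}\notin\inv S$ by Lemma~\ref{lem}. Therefore
\[
d_\nu(P_{-1},P_0)+d_\nu(P_0,P_1)\le\frac2{\sqrt{10}}<1=d_\nu(P_{-1},P_1).
\]

The description of $d_\nu=\widetilde d_\nu$ as a metric on all stabilizable plants, found in \cite[Theorem~3.15]{Sas12} and repeated in \cite{FS13}, therefore needs a restriction. Normalization in $S$, which is how the class of plants is formally defined in \cite[Section~2]{FS13}, is sufficient.

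\begin{thebibliography}{9}

\bibitem{BS12}
J.~A. Ball and A.~J. Sasane.
Extension of the $\nu$-metric.
\emph{Complex Analysis and Operator Theory}, 6(1):65--89, 2012. arXiv:1003.0108.

\bibitem{BSQA}
J.~A. Ball and A.~J. Sasane.
Extension of the $\nu$-metric: the $H^\infty$ case.
arXiv:1010.1843, 2010.

\bibitem{FS13}
M.~Frentz and A.~Sasane.
Reformulation of the extension of the $\nu$-metric for $H^\infty$.
\emph{Journal of Mathematical Analysis and Applications}, 401(2), 2013. arXiv:1210.0402. Numbering refers to the arXiv version.

\bibitem{Rud91}
W.~Rudin.
\emph{Functional Analysis}. Second edition, McGraw-Hill, 1991.

\bibitem{Sas12}
A.~Sasane.
Extension of the $\nu$-metric for stabilizable plants over $H^\infty$.
\emph{Mathematical Control and Related Fields}, 2(1):29--44, 2012. arXiv:1107.5928. Numbering refers to the arXiv version.

\bibitem{Vin93}
G.~Vinnicombe.
Frequency domain uncertainty and the graph topology.
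\emph{IEEE Transactions on Automatic Control}, 38(9):1371--1383, 1993.

\end{thebibliography}

\end{document}
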